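# Exact worst-case bias in fair sheaf diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair Neural Sheaf Diffusion modifies a time-varying Laplacian so that the component of a signal along a sensitive direction dissipates. If this direction is damped with strength $\lambda$ and the spectrum is bounded by $\Lambda$, the known guarantee is decay at rate $\lambda$ towards a ball, and that ball often contains the whole orbit. We determine the worst case under the same hypotheses. We compute the optimal radius in closed form, both for vector projection and for the spectral methods, and prove that the optimal rate is $2\sqrt{\lambda\Lambda}$. Inside the ball, we obtain a sharp bound on the total bias that diffusion can create and show that no rate of convergence to zero exists. The results are dimension-free and allow any number of sensitive directions.

## 1 Introduction

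Neural Sheaf Diffusion (Bodnar et al., 2022) propagates features with a heat equation whose Laplacian is learned and changes with depth. Pérez-Peralta et al. (2026a) proposed three fairness interventions for this model: Fair Vector Projection (FVP), Fair Spectral Projection (FSP) and Fair Spectral Filter (FSF).

Their main result, Propositions 1 and 2 of that paper, has two parts. The bias $|\langle z,x_t\rangle|$ tends to zero, and it approaches a ball exponentially at rate $\lambda$, the strength of the intervention. For unit inputs, their argument gives the radius $\Lambda/\lambda$ for FSP and FSF, where $\Lambda$ bounds the modified spectrum. For FVP it gives at best $K/\lambda$, where $K$ bounds the original spectrum.

The bias of a unit input never exceeds $1$. The first radius is therefore never informative, and the second is informative only when $\lambda>K$. The loss arises because the transfer of signal into the sensitive direction is treated as an arbitrary bounded disturbance. In fact every such transfer consumes energy. We compute this cost exactly.

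**Contributions.** With no additional hypothesis, we establish the following.

- **Exact radius:** The optimal radius has a closed form and is always below $(\Lambda-\lambda)/(\Lambda+\lambda)$.
- **Exact rate:** The worst-case bias exceeds this radius by $\Theta(e^{-2\sqrt{\lambda\Lambda}\,t})$.
- **Sharp control inside the ball:** The squared bias has finite variation, and we find the optimal bound on its total increase.
- **Wider scope:** The results hold for sensitive subspaces, and the FVP bounds hold for the distance to any closed cone. We also find the exact step-size threshold for the Euler scheme.

**Structure.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 illustrates them, and Section 6 concludes. The proofs are in Appendix A.

## 2 Related work

**Fairness in graphs.** The closest work is Pérez-Peralta et al. (2026a), from which we take the methods, the metric and the hypotheses. Exponential convergence for a constant fairness-encoding sheaf appears in Pérez-Peralta et al. (2026b). FairProp (Kariotakis and Konar, 2026) alternates a fixed propagation operator with hard projections and converges linearly to a constrained optimum. These last two results concern operators that do not change with depth.

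**Time-varying dissipative systems.** Chitour et al. (2020) use polar coordinates and optimal control to estimate, up to constants in fixed dimension, the worst decay rate of $\dot x=-L(t)x$ with $L(t)\succeq0$. They assume that every direction is persistently excited. Here only the sensitive directions are guaranteed to be damped, so energy can be stored elsewhere and converted into bias later. Farkas and Wegner (2016) give quantitative forms of Barbălat's lemma, the tool behind the earlier convergence proof.

**Extremal Lyapunov functions.** The idea of a Lyapunov function that is constant along a worst trajectory comes from switched systems (Barabanov, 1988; Holcman and Margaliot, 2003). Our quadratic invariants are analogous to the return function of Khaneja et al. (2003) for dissipative spin transfer, and our angle estimates are of the classical Kantorovich–Wielandt type. Our contribution is to construct the extremal functions for the two classes below and to derive matching finite-time bounds from them.

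## 3 Background

**Sheaf diffusion.** A cellular sheaf attaches vector spaces to the nodes and edges of a graph, and a restriction map to each incident pair. Its normalized Laplacian is symmetric with spectrum in $[0,2]$ (Bodnar et al., 2022). After an intervention, the signal follows

$$\dot x_t=-L(t)x_t,\qquad x_t\in\mathbb R^m. \tag{1}$$

We assume only that $L(\cdot)$ is measurable. Sheaves computed from the current features are thus covered, by evaluating them along the orbit.

**Geometric fairness.** Let $P$ be the orthogonal projector onto a sensitive subspace $\mathcal Z\neq\{0\}$, and put $F(t)=\|Px_t\|$. The system is *geometrically fair* if $F(t)\to0$ on every orbit. The original definition is the case $P=zz^\top$. Higher rank accommodates several groups or feature channels. We assume $\dim\mathcal Z^\perp\ge2$, which is used only for lower bounds.

**The interventions.** Fix $0<\lambda<\Lambda$ and write

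$$K=\Lambda-\lambda,\qquad k=\sqrt{\lambda/\Lambda},\qquad \omega=\sqrt{\lambda\Lambda}.$$

FVP adds $\lambda P$ to the Laplacian; its gain is called $\gamma$ in the original paper. FSP and FSF raise eigenvalues whose eigenvectors correlate with $\mathcal Z$.

**Definition 1.** The *vector class* and the *spectral class* are the sets of symmetric matrices

$$\mathcal V=\{\Delta+\lambda P:\ 0\preceq\Delta\preceq KI\},$$

$$\mathcal S=\{L:\ 0\preceq L\preceq\Lambda I,\ \text{all eigenvectors with eigenvalue}<\lambda\text{ lie in }\mathcal Z^\perp\}.$$

These are the hypotheses used in Appendix A of Pérez-Peralta et al. (2026a) for FVP and for FSP/FSF, respectively. In both classes $\lambda P\preceq L\preceq\Lambda I$.

## 4 Exact Geometric Fairness guarantees

**Definition 2.** The *worst-case bias* $W(t)$ of a class is the supremum of $F(t)$ over all $\|x_0\|\le1$ and all measurable $L(\cdot)$ with values in the class.

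The two radii are

$$R_{\mathcal V}=\sqrt{\frac{1-k}{1+k}}\,\exp\left(-\int_{k^2}^{k}\frac{dv}{1-2k^2+v^2}\right),$$

$$R_{\mathcal S}=\sqrt2\,\sin\eta\;e^{-\eta\cot2\eta},\qquad \eta=\arctan\frac{1-k}{1+k}.$$

**Theorem 1 (Exact radius and rate).** *Consider either class, let $R$ be its radius, and put $t_0=\frac2\lambda\log\frac1R+\frac3{2\omega}$. For every $t\ge0$,*

$$R^{\,1-e^{-2\omega t}}\ \le\ W(t)\ \le\ R^{\,1-e^{-2\omega(t-t_0)}}. \tag{2}$$

*In particular, $W(t)-R=\Theta(e^{-2\sqrt{\lambda\Lambda}\,t})$. Moreover,*

$$W(t)^2\le R^2+(1-R^2)e^{-2\lambda t}, \tag{3}$$

*and every orbit satisfies*

$$F(t)\le W(t)F(0)+R\,\|(I-P)x_0\|. \tag{4}$$

*The constant $R$ in (4) is optimal even when $F(0)=0$.*

Inequality (2) shows that neither the radius nor the rate can be improved, and (3) covers the initial phase. Both radii are smaller than $(\Lambda-\lambda)/(\Lambda+\lambda)$, and $R_{\mathcal V}\sim K/(2\lambda)$ as $\lambda/K\to\infty$. By (4), $R$ is also the supremum of the bias that diffusion can produce from a perfectly fair unit input.

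We next describe what happens inside the ball. Put

$$b_{\mathcal V}=\frac{1-k}{1+k},\qquad b_{\mathcal S}=\Big(\frac{1-k}{1+k}\Big)^2. \tag{5}$$

**Theorem 2 (Total created bias).** *In either class, with the corresponding $b$, every orbit satisfies $F(t)\to0$ and*

$$\int_0^\infty\Big(\frac{d}{dt}F(t)^2\Big)_+dt\ \le\ \frac{b}{1-b^2}\,\|x_0\|^2. \tag{6}$$

1. *The constant is optimal. It equals $K/(4\omega)$ for $\mathcal V$ and $K^2/(8\omega(\Lambda+\lambda))$ for $\mathcal S$.*
2. *For every positive function $g(t)\to0$, some orbit has $\limsup_{t\to\infty}F(t)/g(t)=\infty$.*
3. *Geometric fairness and (6) with $b=b_{\mathcal V}$ hold for every locally integrable symmetric $L(\cdot)$ with $L\succeq\lambda P$ and $PLP\preceq\Lambda P$, even if $\|L(t)\|$ is unbounded.*

We now turn to discrete layers, and write $F_n=\|Px_n\|$.

**Proposition 1 (Discretization).** *Let the matrices $L_n$ range over either class, and let $\tau>0$.*

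1. *The scheme $x_{n+1}=(I-\tau L_n)x_n$ is geometrically fair for all sequences $(L_n)$ if and only if $\tau\Lambda<2$. In that case*
$$F_n^2\le\big[\hat b+(1-\hat b)(1-\delta)^n\big]\|x_0\|^2,\qquad\delta=\tau\lambda(2-\tau\Lambda),$$
*where $\hat b$ is given by (5) with $k^2$ replaced by $\frac{\lambda(2-\tau\Lambda)}{\Lambda(2-\tau\lambda)}$.*
2. *The scheme $x_{n+1}=(I+\tau L_n)^{-1}x_n$ is geometrically fair for every $\tau$, and*
$$F_n^2\le\big[R^2+(1-R^2)(1+2\lambda\tau)^{-n}\big]\|x_0\|^2.$$

Proposition 3 of Pérez-Peralta et al. (2026a) asserts fairness at step size $1$ with no restriction, and this needs correcting. On a single edge with the trivial sheaf and $z=(1,-1)/\sqrt2$, the FVP operator is $(2+\lambda)zz^\top$. Unit steps then give $F_n=(1+\lambda)^nF_0$.

Finally, the fairness criterion need not be linear.

**Proposition 2 (Nonlinear criteria).** *Let $\mathcal C\subset\mathbb R^m$ be a nonempty closed cone, not necessarily convex. Let $x_t$ be a locally absolutely continuous solution of*

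$$\dot x_t=-\Delta(t)x_t-\lambda(x_t-\pi_t),\qquad 0\preceq\Delta(t)\preceq KI,$$

*where $\pi_t$ is a point of $\mathcal C$ nearest to $x_t$. Then $F(t)=\operatorname{dist}(x_t,\mathcal C)$ tends to zero and satisfies (6) with $b_{\mathcal V}$. If $\|x_0\|\le1$, it also obeys the upper bounds in (2) and (3) with $R_{\mathcal V}$.*

## 5 Examples

**Numerical values.** The table evaluates Theorem 1 for $K=2$ at the gains used in the synthetic experiment of Pérez-Peralta et al. (2026a). The FSP row assumes that every biased eigenvalue below $\lambda$ is shifted.

| Method | $\lambda$ | Earlier radius | Exact radius | Earlier rate | Exact rate |
|---|---|---|---|---|---|
| FVP | 1.5 | 1.33 | 0.270 | 1.5 | 4.58 |
| FSP | 0.2 | 11 | 0.482 | 0.2 | 1.33 |

**Extremal sheaves.** For $K=2$ and $P=zz^\top$, the lower bounds are realized by actual sheaves. The extremal operators of Appendix A act on $\mathbb R^3$. They have the form $\Delta+\lambda zz^\top$ or $\Delta+\lambda(zz^\top+ff^\top)$, where $\Delta=2\xi\xi^\top$ and $\|\xi\|=1$. The first is FVP. In the second, $z,f$ are orthonormal and $\xi\in\operatorname{span}(z,f)$, so it is FSP applied to the two biased vectors of an eigenbasis of $\Delta$.

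Now take one edge joining the two groups, with orthogonal restriction maps $I$ and $\Delta-I$. Its normalized Laplacian acts as $\Delta$ on signals $(x,-x)$. The vector $(z,-z)/\sqrt2$ is the statistical parity contrast in one stalk coordinate.

**Thresholded predictions.** Consider scalar scores and two groups of sizes $n_0,n_1$. Let $\Delta_{SP}(x,s)$ be the statistical parity gap of the predictions $\mathbf 1(x_i>s)$. For $\varepsilon\ge0$, the set

$$\mathcal C=\{x:\ \Delta_{SP}(x,s)\le\varepsilon\text{ for all }s\}$$

is a cone. It is closed, because the inequality passes to a limit $x$ at thresholds other than the $x_i$, and then at all thresholds by right-continuity.

Prediction $i$ differs between $x$ and a nearest point $\pi\in\mathcal C$ on a set of thresholds of length $|x_i-\pi_i|$. Cauchy–Schwarz therefore gives

$$\int_{\mathbb R}\big(\Delta_{SP}(x,s)-\varepsilon\big)_+ds\le\sqrt{n_0^{-1}+n_1^{-1}}\ \operatorname{dist}(x,\mathcal C).$$

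Thus Proposition 2 controls the parity of hard predictions, integrated over thresholds.

## 6 Conclusion

**Conclusions.** Under the hypotheses of Fair Neural Sheaf Diffusion, the worst-case bias converges to an explicit radius at the exact rate $2\sqrt{\lambda\Lambda}$. Each individual orbit becomes fair, possibly arbitrarily slowly, and the bias created along the way obeys a sharp bound.

**Limitations and future work.** Optimality refers to the classes $\mathcal V$ and $\mathcal S$. A particular trained network, or FSF with a prescribed filter, may behave better. We do not claim that the delay $t_0$ or the discrete bounds are optimal. As in the earlier theory, activations and weight matrices are not modelled.

## Impact statement

This work is theoretical. Its guarantees concern a chosen metric and require access to the sensitive attributes. They do not establish that the metric suits a given application.

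## A Proofs of Section 4

We first reduce Theorem 1 to finding one function of an angle, and then construct that function for each class. The remaining results follow.

### A.1 Reduction to an angle

**Lemma 1.** *$W(T)$ is the supremum of $\|p_T\|$ over orbits of the class starting at a unit vector of $\mathcal Z$. The supremum of $F(T)$ over unit inputs in $\mathcal Z^\perp$ is the supremum of $\|(I-P)p_T\|$ over the same orbits.*

*Proof.* If $\dot p_s=-L(T-s)p_s$, symmetry makes $\langle p_{T-t},x_t\rangle$ constant. Hence $\langle p_0,x_T\rangle=\langle p_T,x_0\rangle$. Take suprema, noting that time reversal preserves the class. ∎

Write a nonzero orbit as $p=ru$, with $r=\|p\|$ and

$$u=u(\theta)=\sin\theta\,z+\cos\theta\,e,\qquad u'=\cos\theta\,z-\sin\theta\,e.$$

Here $\theta\in[0,\pi/2]$, and $z\in\mathcal Z$, $e\in\mathcal Z^\perp$ are unit vectors that may depend on time.

The functions $y=\|Pp\|$ and $w=\|(I-P)p\|$ are Lipschitz. Almost everywhere, $\dot y=z^\top\dot p$ and $\dot w=e^\top\dot p$. This includes times when $y=0$, since differentiability of $y$ then forces $P\dot p=0$, and likewise for $w$. Consequently $\theta$ is locally Lipschitz and, almost everywhere,

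$$\frac{d}{dt}\log r=-u^\top Lu\le-\lambda\sin^2\theta,\qquad\dot\theta=-u'^\top Lu. \tag{7}$$

**Definition 3.** A *calibration* of a class is a function $D\in C^1[0,\pi/2]$, with $D(0)=0$ and $0<D'(\theta)\le\tan\theta$ for $\theta>0$, for which the vectors $q_h=u-(1-h)D'(\theta)u'$ have two properties.

**(A)** For all $L$ in the class, all $z,e,\theta$ and all $h\in[0,1]$,

$$q_h^\top Lu\ge2\omega(\cos2\theta)_+\,\frac{h}{1+3h}\,D(\theta).$$

**(B)** For each $\theta\in(0,\pi/2]$ and each orthonormal frame $z\in\mathcal Z$, $e,\bar e\in\mathcal Z^\perp$, the class contains an operator $L_\theta$ with

$$q_0^\top L_\theta u=0,\qquad u^\top L_\theta u\le2\omega D(\theta).$$

This operator preserves the span of the frame, and its matrix in the frame is a continuous function of $\theta$ alone. Also, $\bar e^\top L_\theta u=0$ for $\theta$ near $\pi/2$.

**Lemma 2.** *If $D$ is a calibration, the conclusions of Theorem 1 hold with $R=e^{-D(\pi/2)}$.*

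*Proof.* Put $\ell=D(\pi/2)$. By Lemma 1 we consider orbits with $r_0=1$ and $\theta_0=\pi/2$.

*The radius.* By (7) and (A) with $h=0$, the function $\log r-D(\theta)$ has derivative $-q_0^\top Lu\le0$. Since $D(\theta)\le-\log\cos\theta$,

$$r\cos\theta\le re^{-D(\theta)}\le R.$$

Lemma 1 and linearity give (4). Furthermore,

$$\frac d{dt}r^2\le-2\lambda r^2\sin^2\theta\le-2\lambda(r^2-R^2),$$

which gives (3).

*The upper bound in (2).* Fix $T$. We may assume $r_T>R$. Then (7) gives $\lambda\int_0^T\sin^2\theta\,dt\le\ell$, so

$$\int_0^T(\cos2\theta)_+dt\ge T-2\ell/\lambda.$$

Define $h_t\in(0,1]$ by

$$\log h_t+3h_t=3-2\omega\int_t^T(\cos2\theta_s)_+ds.$$

Then $h_T=1$, $h_0\le e^{-2\omega(T-t_0)}$ and $\dot h=2\omega(\cos2\theta)_+h/(1+3h)$. By (A),

$$\frac d{dt}\big[\log r-(1-h)D(\theta)\big]=-q_h^\top Lu+\dot h\,D(\theta)\le0.$$

Hence $\log r_T\le-(1-h_0)\ell$, as required.

*The lower bounds.* We build an orbit driven by $L_\theta$. By (B), equations (7) become

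$$\dot\theta=-\frac{u^\top L_\theta u}{D'(\theta)},\qquad\frac d{dt}\log r=D'(\theta)\,\dot\theta. \tag{8}$$

The right side of the first equation is continuous and negative on $(0,\pi/2]$. We solve it by separation of variables from $\theta_0=\pi/2$, and obtain $r=Re^{D(\theta)}$.

Keep $z$ fixed and rotate $(e,\bar e)$ in its plane so that $\dot e=-(\bar e^\top L_\theta u/\cos\theta)\,\bar e$. The coefficient depends only on $\theta$ and is zero near $\pi/2$. Comparing components along $u,u',\bar e$ shows that $p=ru$ solves $\dot p=-L_\theta p$.

Along this orbit,

$$\frac d{dt}D(\theta)=-u^\top L_\theta u\ge-2\omega D(\theta).$$

The angle therefore stays positive for all time, and $\log(r_t/R)=D(\theta_t)\ge\ell e^{-2\omega t}$. This is the lower bound in (2). Finally, $\theta_t\to0$, because its speed is bounded below on each $[\varepsilon,\pi/2]$. Thus $r_t\cos\theta_t\to R$, and Lemma 1 shows that (4) is optimal. ∎

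### A.2 The vector class

**Lemma 3.** *The class $\mathcal V$ has a calibration with $e^{-D(\pi/2)}=R_{\mathcal V}$.*

*Proof.* For $0\le\beta\le\arctan(1/k)$, define

$$\psi=\arcsin(k\sin\beta),\quad\theta=\beta+\psi,\quad\alpha=2\psi,\quad v=\frac{d\psi}{d\beta}=\frac{k\cos\beta}{\cos\psi}.$$

As $\beta$ increases, $\theta$ increases from $0$ to $\pi/2$, and $\psi$ from $0$ to $\arctan k$. Since $\cos^2\psi=(1-k^2)/(1-v^2)$, the variable $v$ decreases from $k$ to $k^2$. Also $\alpha\le\theta$ and $\alpha<\pi/2$. Regard $\alpha$ as a function of $\theta$, and define $D$ by $D(0)=0$ and $D'=\tan\alpha$.

*Identities.* We have $\sin\theta=(1+v)\sin\beta\cos\psi$ and $\sin\theta\sin(\theta-\alpha)=\sin^2\beta-\sin^2\psi$. Therefore

$$\sin\alpha=c\sin\theta\quad\text{with }c=\frac{2k}{1+v},\qquad\lambda\sin\theta\sin(\theta-\alpha)=K\sin^2\psi. \tag{9}$$

Since $\sin\theta+\sin(\theta-\alpha)=2\sin\beta\cos\psi=(\sin\alpha)/k$, it follows that

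$$a:=\lambda\sin^2\theta+K\sin^2\psi=\omega\sin\alpha\sin\theta.$$

We claim that

$$2\omega D\cos^2\theta\le a\le2\omega D. \tag{10}$$

The function $c$ increases with $\theta$, and $\tan\alpha\le c\tan\theta$. Hence $2D\le c\log(1+\tan^2\theta)\le c\tan^2\theta$, which proves the left inequality. For the right one, $d\alpha/d\theta=2v/(1+v)\le c$ gives

$$(\sin\alpha\sin\theta)'\le\sin\alpha\,(\cos\alpha+\cos\theta)\le2\tan\alpha,$$

and we integrate.

*Property (A).* Since $\|\Delta-\frac K2I\|\le\frac K2$, every $L\in\mathcal V$ satisfies

$$(u-su')^\top Lu\ge G(s):=\lambda\sin\theta\,(\sin\theta-s\cos\theta)-\frac K2\big(\sqrt{1+s^2}-1\big).$$

Put $s_0=\tan\alpha$ and $\varphi(h)=G((1-h)s_0)$. By (9), $\varphi(0)=0$. Moreover,

$$\varphi'(0)=G(s_0)-s_0G'(s_0)=\lambda\sin^2\theta+\tfrac K2(1-\cos\alpha)=a.$$

The function $-\varphi''(h)=\frac K2s_0^2\big(1+(1-h)^2s_0^2\big)^{-3/2}$ is nondecreasing on $[0,1]$. By Taylor's formula with integral remainder, so is $(ah-\varphi(h))/h^2$. Its value at $h=1$ is $K\sin^2\psi$. By (9) this is at most $\lambda\sin^2\theta$, and hence at most $a/2$. Therefore

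$$q_h^\top Lu\ge\varphi(h)\ge ah\Big(1-\frac h2\Big)\ge\frac{ah}{1+3h}.$$

Now (10) and $\cos^2\theta\ge(\cos2\theta)_+$ give (A).

*Property (B).* Take $L_\theta=K\xi\xi^\top+\lambda P$ with $\xi=\sin\psi\,u+\cos\psi\,u'$. Then $q_0^\top\xi=-\sin\psi/\cos\alpha$, so

$$\cos\alpha\;q_0^\top L_\theta u=\lambda\sin\theta\sin(\theta-\alpha)-K\sin^2\psi=0.$$

Also $u^\top L_\theta u=a\le2\omega D$ and $L_\theta\bar e=0$.

*The radius.* We have

$$d\theta=\frac{1+v}{v}\,d\psi,\qquad\tan\psi\,d\psi=-\frac{v\,dv}{1-v^2},\qquad\frac{\tan2\psi}{\tan\psi}=\frac{2(1-k^2)}{1-2k^2+v^2}.$$

Hence

$$D(\pi/2)=\int_{k^2}^k\frac{2(1-k^2)\,dv}{(1-v)(1-2k^2+v^2)}=\int_{k^2}^k\Big(\frac1{1-v}+\frac{v}{1-2k^2+v^2}+\frac1{1-2k^2+v^2}\Big)dv.$$

The first two terms integrate to $\log(1+k)$ and $-\frac12\log(1-k^2)$. The total is $-\log R_{\mathcal V}$. ∎

**Remark 1.** Since $d\alpha/d\theta<1$, we have $D(\pi/2)>\int\tan\alpha\,d\alpha$. Thus $R_{\mathcal V}<\cos(2\arctan k)=K/(\Lambda+\lambda)$. Also $R_{\mathcal S}<\sqrt2\sin\eta<\sin2\eta=K/(\Lambda+\lambda)$.

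In the last display of the proof, the third integrand is between $1/k$ and $1/k^2$ times the second. This gives $R_{\mathcal V}\sim1-k\sim K/(2\lambda)$ as $k\to1$.

### A.3 The spectral class

We begin with two quadratic inequalities. Put $B=I-(1-b)P$.

**Lemma 4.** *Let $p\in\mathbb R^m$ and $y=\|Pp\|$.*

1. *If $L\succeq\lambda P$, $PLP\preceq\Lambda P$ and $b=b_{\mathcal V}$, then $(Bp)^\top Lp\ge0$.*
2. *If $L\in\mathcal S$ and $b=b_{\mathcal S}$, then for $h\in[0,1]$,*
$$\big(hp+(1-h)Bp\big)^\top Lp\ge\omega(1-b)y^2\,\frac h{1+3h}.$$

*Proof.* Write $Pp=yz$ with $z\in\mathcal Z$ a unit vector. For the first claim, put $\bar p=(p+Bp)/2$. Then

$$(Bp)^\top Lp=\bar p^\top L\bar p-\frac{(1-b)^2y^2}{4}\,z^\top Lz\ge\frac{y^2}4\big[\lambda(1+b)^2-\Lambda(1-b)^2\big]=0.$$

For the second, put $d=(1-h)(1-b)$ and use an orthonormal eigenbasis of $L$, with eigenvalues $\mu_i$. Since $\sum_iz_ip_i=y$, the left side equals

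$$\omega dy^2+\sum_i\big[\mu_ip_i^2-dy(\mu_i+\omega)z_ip_i\big].$$

Terms with $\mu_i<\lambda$ have $z_i=0$ and are nonnegative. For $\mu\in[\lambda,\Lambda]$, convexity gives

$$\frac{(\mu+\omega)^2}{4\mu}\le\frac{(\sqrt\Lambda+\sqrt\lambda)^2}4=\frac\omega{1-b}.$$

Completing squares, the left side is at least

$$\omega dy^2\Big(1-\frac d{1-b}\Big)=\omega(1-b)y^2h(1-h).$$

This suffices for $h\le\frac12$, where $(1-h)(1+3h)\ge1$.

On $[\frac12,1]$, the left side is affine in $h$ and is at least $\omega(1-b)y^2/4$ at both endpoints. At $h=1$ this follows from $L\succeq\lambda P$ and $\omega(1-b)=4\lambda/(1+k)^2$. Since $h/(1+3h)\le\frac14$, the claim follows. ∎

**Lemma 5.** *The class $\mathcal S$ has a calibration with $e^{-D(\pi/2)}=R_{\mathcal S}$.*

*Proof.* Here $0<\eta<\pi/4$ and

$$b=\tan^2\eta,\qquad\sin2\eta=\frac K{\Lambda+\lambda},\qquad\cos2\eta=\frac{2\omega}{\Lambda+\lambda}.$$

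Put $\theta_1=\frac\pi2-\eta$ and $\alpha_1=\frac\pi2-2\eta$, and define

$$D(\theta)=\begin{cases}-\frac12\log\big(1-(1-b)\sin^2\theta\big),&\theta\le\theta_1,\\ D(\theta_1)+(\theta-\theta_1)\cot2\eta,&\theta\ge\theta_1.\end{cases}$$

The first formula gives $e^{-2D(\theta_1)}=2\sin^2\eta$ and $D'(\theta_1)=\cot2\eta$. So $D$ is $C^1$ and has the required value at $\pi/2$. On $(0,\theta_1]$,

$$D'=\frac{(1-b)\sin\theta\cos\theta}{\cos^2\theta+b\sin^2\theta}\in(0,\tan\theta],$$

and this bound persists afterwards because $D'$ is constant.

*Property (A) for $\theta\le\theta_1$.* Comparing components along $u$ and $u'$ gives $q_0=e^{2D}Bu$. Therefore

$$q_h=c\big(\tilde hu+(1-\tilde h)Bu\big),\qquad c=h+(1-h)e^{2D}\ge1,\quad\tilde h=h/c.$$

Lemma 4 yields $q_h^\top Lu\ge\omega(1-b)\sin^2\theta\cdot h/(1+3h)$. The inequalities $s\le-\log(1-s)\le s/(1-s)$ give

$$2D\cos^2\theta\le(1-b)\sin^2\theta\le2D, \tag{11}$$

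and (A) follows.

*Property (A) for $\theta\ge\theta_1$.* Now $\cos2\theta<0$, and $q_h$ is a convex combination of $u$ and $q_0=u(\theta-\alpha_1)/\cos\alpha_1$. It is enough to show that $u(\theta-\alpha_1)^\top Lu(\theta)\ge0$.

Let $\Pi$ be the spectral projector of $L$ for $[\lambda,\Lambda]$. Then $\Pi z=z$, $\Pi e\perp z$ and $\sigma:=\|\Pi e\|\le1$. The components of the two vectors in $\ker\Pi$ are nonnegative multiples of $(I-\Pi)e$, so their contribution is nonnegative.

The remaining components are $a_1=\Pi u(\theta)$ and $a_2=\Pi u(\theta-\alpha_1)$. They form an acute angle with tangent

$$\frac{\sigma(c_2-c_1)}{1+\sigma^2c_1c_2},\qquad c_1=\cot\theta\le\tan\eta,\quad c_2=\cot(\theta-\alpha_1)\le\cot\eta.$$

Since $0\le c_1c_2\le1$, this expression increases with $\sigma\in[0,1]$. The angle is thus at most its value $\alpha_1$ at $\sigma=1$. As $\cos\alpha_1=K/(\Lambda+\lambda)$,

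$$a_2^\top La_1\ge\frac{\Lambda+\lambda}2\,a_2^\top a_1-\frac K2\|a_1\|\|a_2\|\ge0.$$

*Property (B).* Set $\sigma=\min\{1,\tan\eta\tan\theta\}$ and $f=\sigma e+\sqrt{1-\sigma^2}\,\bar e$. Let $\hat a_1,\hat a_2$ be the normalized projections of $u,q_0$ onto $\operatorname{span}(z,f)$.

For $\theta\le\theta_1$, the projection of $u$ is $\sin\theta\,(z+\tan\eta\,f)$, and that of $q_0$ is a positive multiple of $\tan\eta\,z+f$. For $\theta\ge\theta_1$ we have $f=e$. In both cases $\hat a_1$ and $\hat a_2$ form the angle $\alpha_1$. Define

$$\xi=\frac{\hat a_1-\hat a_2}{\|\hat a_1-\hat a_2\|},\qquad L_\theta=K\xi\xi^\top+\lambda(P+ff^\top)\in\mathcal S.$$

We have $\xi^\top\hat a_1=-\xi^\top\hat a_2=\sin(\alpha_1/2)$ and $\sin^2(\alpha_1/2)=\lambda/(\Lambda+\lambda)$. Hence

$$\hat a_2^\top L_\theta\hat a_1=0,\qquad\hat a_1^\top L_\theta\hat a_1=\omega\cos2\eta.$$

The first identity gives $q_0^\top L_\theta u=0$. The second gives

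$$u^\top L_\theta u=\omega(1-b)\sin^2\big(\min\{\theta,\theta_1\}\big),$$

which is at most $2\omega D(\theta)$ by (11) and the monotonicity of $D$. The construction is continuous in $\theta$, and $L_\theta\bar e=0$ for $\theta\ge\theta_1$. ∎

Lemmas 2, 3 and 5 prove Theorem 1.

### A.4 Proof of Theorem 2

*The bound.* Put $S=\|x\|^2$ and $Y=F^2$. Apply Lemma 4, with $h=0$ in the spectral case, to $p=x$ and to $p=B^{-1}x$. It shows that both

$$x^\top Bx=S-(1-b)Y\qquad\text{and}\qquad x^\top B^{-1}x=S+(b^{-1}-1)Y$$

are nonincreasing. Consequently, almost everywhere,

$$-\dot S\ge(b^{-1}-1)(\dot Y)_++(1-b)(\dot Y)_-.$$

Thus $Y$ has finite variation and converges. Its limit is zero, because $\dot S\le-2\lambda Y$ makes it integrable. It follows that $\int(\dot Y)_-\ge\int(\dot Y)_+$. Integrating the last display gives $(b^{-1}-b)\int(\dot Y)_+\le S(0)$, which is (6). For $b=b_{\mathcal V}$ we used only the hypotheses of claim 3, so that claim is proved too.

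*Optimality.* In both calibrations, $\alpha=\arctan D'$ is smooth near $0$, with $\alpha(0)=0$ and $\alpha'(0)=1-b$. By (8), an orbit can lower its angle with

$$\frac{d\log r}{d\theta}\sim(1-b)\theta\qquad(\theta\to0).$$

An orbit can also raise its angle. Near $0$, the map $\theta\mapsto\phi=\theta-\alpha(\theta)$ is invertible, with $\phi\sim b\theta$. When the state has angle $\phi$, apply $L_\theta$. Property (B) says that $u(\theta)^\top L_\theta u(\phi)=0$, and we have $u(\theta)=\cos\alpha\,u(\phi)+\sin\alpha\,u'(\phi)$. Equations (7) therefore become

$$\dot\phi=\cot\alpha\;u(\phi)^\top L_\theta u(\phi)>0,\qquad\frac{d\log r}{d\phi}=-\tan\alpha\sim-(b^{-1}-1)\phi.$$

Rotating the frame as in Lemma 2 produces an actual orbit. Both kinds of motion take finite time between positive angles.

Now cycle between the angles $\varepsilon$ and $2\varepsilon$. Each cycle multiplies $r^2$ by the same factor, $1-3\varepsilon^2(b^{-1}-b+o(1))$. Its ascent raises $Y$ by $(3+o(1))\varepsilon^2$ times the value of $r^2$ at the start of the cycle. Summing the geometric series, the total increase is at least $\|x_0\|^2/(b^{-1}-b+o(1))$. Letting $\varepsilon\to0$ proves optimality. The values in claim 1 follow from (5).

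*Absence of a rate.* Choose small $\varepsilon_j\downarrow0$ with $\sum_j\varepsilon_j^2<\infty$, and start at angle $\varepsilon_1$. From angle $\varepsilon_j$, apply $\lambda P$, which belongs to both classes. Continue for at least one unit of time, until the angle is below $\varepsilon_{j+1}$ and $g\le\varepsilon_{j+1}^2$ at all later times. Then ascend to angle $\varepsilon_{j+1}$.

The waiting phase preserves $r\cos\theta$, so the whole stage lowers $\log r$ by $O(\varepsilon_j^2)$. Hence $r$ stays above some $r_\infty>0$. At the end of stage $j$,

$$F/g\ge r_\infty\,\frac{\sin\varepsilon_{j+1}}{\varepsilon_{j+1}^2}\longrightarrow\infty.\qquad∎$$

### A.5 Proof of Proposition 1

*Explicit scheme.* Both classes contain $\Lambda P$, for which $F_n=|1-\tau\Lambda|^nF_0$. So $\tau\Lambda<2$ is necessary. Under this condition $0<\delta<1$, and $L^2\preceq\Lambda L$ gives

$$\|(I-\tau L)p\|^2\le\|p\|^2-\delta\|Pp\|^2. \tag{12}$$

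Thus $\sum_nF_n^2<\infty$, which proves fairness.

Put $\hat L=2(I-\tau L/2)^{-1}-2I$, and transform $\lambda,\Lambda$ into $\hat\lambda,\hat\Lambda$ by the same formula. This map preserves eigenvectors and the semidefinite order. Hence $\hat L$ satisfies the relevant hypothesis of Lemma 4 with parameters $\hat\lambda,\hat\Lambda$, whose constant is $\hat b$.

Let $p^+=(I-\tau L)p$ and $\bar p=(p+p^+)/2$, so that $p-p^+=\hat L\bar p$. With $\hat B=I-(1-\hat b)P$,

$$p^\top\hat Bp-(p^+)^\top\hat Bp^+=2(\hat B\bar p)^\top\hat L\bar p\ge0.$$

For iterates $p_n$ starting at a unit vector of $\mathcal Z$, this gives $\|(I-P)p_n\|^2\le\hat b$. By (12),

$$\|p_{n+1}\|^2-\hat b\le(1-\delta)\big(\|p_n\|^2-\hat b\big).$$

Iterating and transposing the matrix product, as in Lemma 1, gives the stated bound.

*Implicit scheme.* Fairness follows from $\|x_n\|^2\ge\|x_{n+1}\|^2+2\tau\lambda F_{n+1}^2$. We also have $(I+\tau L)^{-1}=\mathbb E\,e^{-\tau\zeta L}$ for a standard exponential variable $\zeta$. Therefore $x_n$ is an average of endpoints of continuous orbits of duration $\tau(\zeta_1+\dots+\zeta_n)$, with independent $\zeta_j$. Jensen's inequality, (3) and $\mathbb E\,e^{-2\lambda\tau\zeta}=(1+2\lambda\tau)^{-1}$ give the bound. ∎

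### A.6 Proof of Proposition 2

We show that the distance to the cone is a coordinate of an orbit of class $\mathcal V$. Minimizing along the ray through $\pi_t$ gives $x_t-\pi_t\perp\pi_t$. Write $x_t-\pi_t=yz$ and $\pi_t=we$, with $z,e$ orthonormal and $y,w\ge0$. The quantities

$$y=\operatorname{dist}(x_t,\mathcal C),\qquad w=\max\{\langle x_t,c\rangle:\ c\in\mathcal C,\ \|c\|\le1\}$$

are Lipschitz functions of $x_t$, so they are locally absolutely continuous in time.

Fix a time $t$ at which $x,y,w$ are differentiable and the equation holds. We have $y_s^2\le\|x_s-\pi_t\|^2$, with equality at $s=t$. Hence $y\dot y=y\,z^\top\dot x$. Since $y^2+w^2=\|x\|^2$, also $w\dot w=w\,e^\top\dot x$. If $y,w>0$, it follows that

$$\frac d{dt}\begin{pmatrix}y\\w\end{pmatrix}=-\left[\begin{pmatrix}z^\top\Delta z&z^\top\Delta e\\e^\top\Delta z&e^\top\Delta e\end{pmatrix}+\begin{pmatrix}\lambda&0\\0&0\end{pmatrix}\right]\begin{pmatrix}y\\w\end{pmatrix}.$$

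If $y$ or $w$ vanishes, so does its derivative. The same equation then holds after setting the corresponding row and column of the first matrix to zero.

In every case that matrix lies between $0$ and $KI$. It is measurable, because the differential equation determines $\pi_t$ almost everywhere. Thus $(y,w,0)$ is an orbit of class $\mathcal V$ in $\mathbb R^3$, with norm $\|x_t\|$ and bias $\operatorname{dist}(x_t,\mathcal C)$. Theorems 1 and 2 apply to it. ∎
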